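# Diameters of Random Sections and Volumes of Projections

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short self-contained proof of the theorem of Litvak, Pajor and Tomczak-Jaegermann that one well bounded section of a symmetric convex body forces most sections of any larger codimension to be well bounded. The proof consists of two applications of Fubini's theorem and uses no nets. It also gives a better estimate. If $1\le k\le m<N$ and a symmetric convex body in $\mathbb{R}^N$ has a central section of codimension $k$ and diameter at most $2a$, then a Haar distributed central section of codimension $m$ has diameter at most $72^{m/(m-k+1)}\,a\sqrt{N/m}$, with probability larger than $1-2e^{-m/2}$. For $6\le m\le N-2$ this is optimal up to the value of the constant $72$.

## 0 Introduction

Sections of small diameter of a high-dimensional convex body are usually found by choosing a subspace at random. The classical example is Kashin's theorem on the unit ball of $\ell_1^N$ ([Ka], see also [Sz]). It is natural to ask how much such a choice can lose: if a symmetric convex body has *one* small section of codimension $k$, how large is a *typical* section of codimension $m=\mu k$?

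For $\mu$ larger than an absolute constant, an answer follows from the work of Litvak and Tomczak-Jaegermann [LT]. Giannopoulos, Milman and Tsolomitis [GMT] and Vershynin [V] independently obtained answers, again for $\mu$ bounded away from $1$, from Gromov's inequality for waists. The whole range $\mu>1$ was settled by Litvak, Pajor and Tomczak-Jaegermann. Their main result ([LPT], Theorem 2.4) is the following.

*Let $1\le k<m<N$, $\mu=m/k$ and $a>0$. Suppose that a symmetric convex body $K\subset\mathbb{R}^N$ satisfies $\operatorname{diam}(K\cap E_0)\le 2a$ for some subspace $E_0$ of codimension $k$. Then, with probability larger than $1-2e^{-m/2}$, a Haar distributed subspace $E$ of codimension $m$ satisfies*

$$\operatorname{diam}(K\cap E)\le a\left(C\sqrt{N/m}\right)^{1+1/(\mu-1)}, \tag{0.1}$$

*where $1<C<100$ is an absolute constant.*

The proof in [LPT] first bounds the covering numbers of $K\cap\rho B_2^N$, using the extension property of $\ell_\infty$ and a covering estimate in dimension $k$. It then realizes $E$ as the kernel of a Gaussian matrix, and combines a small ball estimate, a union bound over the net, and a deviation inequality for the norm of the matrix. The passage through $\ell_\infty$ can be avoided by lifting a net from the quotient by $E_0$, as in [HKV], Section 3 (cf. also [LMPT]). One still has to construct the net, apply the small ball estimate at each of its points, and pass from the net to the body.

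The argument below has none of these steps. Choose a random unit vector $\theta\in E$ and let $F$ be the span of $E^\perp$ and $\theta$. Given $t\geq 1$, we ask how likely it is that $t\theta$ lies in the projection of $K$ onto $F$. For fixed $E$, a single long vector in $K\cap E$ bounds this probability from below. For fixed $F$, it is at most the proportion of the ball of radius $t$ that the projection occupies. This proportion is estimated by slicing one auxiliary set in two directions.

Several of the underlying ideas are old. That one long vector produces a set of definite measure is the principle of Szarek's volume ratio argument [Sz], also used by Klartag [Kl]. Averaging over a flag in two orders is the usual route to the formulas of Crofton and Kubota (see [SW]). Volumes of projections were used to bound diameters of sections by Milman and Pisier [MP], and the device of placing a homothetic copy of a body inside each slice goes back to Rogers and Shephard [RS].

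The volume estimate, Lemma 1.1, is proved in Section 1. In Section 2 we deduce the main result, Theorem 2.3:

*Under the hypotheses above, with $m=k$ now allowed, one has with probability larger than $1-2e^{-m/2}$*

$$\operatorname{diam}(K\cap E)\le 72^{m/(m-k+1)}\,a\,\sqrt{N/m}. \tag{0.2}$$

Since $1+1/(\mu-1)=m/(m-k)$, this implies (0.1) with $C=72$, and the power of $N/m$ no longer depends on $\mu$. Section 3, which is not needed for the proof, shows that for $6\le m\le N-2$ the constant $72$ cannot be replaced by $e^{1/4}$.

The quantity $m-k+1$ also appears, as an exponent in the probability, in a recent estimate of Guédon, Litvak, Tatarko and Vritsiou ([GLTV], Corollary 1.4). At a constant level of probability their bound depends on $\mu$ much better than (0.2) does. However, it carries an additional factor, the norm of the orthogonal projection onto $E_0$ in the space with unit ball $K$. Our argument relies on rotation invariance, and we do not address the separate results of [LPT] on non-Gaussian matrices.

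We end the introduction with some notation. A convex body is a compact convex set with non-empty interior, and it is symmetric if $K=-K$. The Euclidean norm, inner product and unit ball of $\mathbb{R}^N$ are $|\cdot|$, $\langle\cdot,\cdot\rangle$ and $B_2^N$. For a subspace $F$ we write $P_F$ for the orthogonal projection onto $F$, $B_F$ and $S_F$ for its unit ball and sphere, and $\sigma_F$ for the uniform probability on $S_F$. The $n$-dimensional volume is $\operatorname{vol}_n$. Random subspaces are always distributed according to the Haar measure on the Grassmann manifold.

## 1 Results on volumes of projections

This section is deterministic, and it is the only place where the small section of $K$ is used. We show that the part of a projection of $K$ lying in a ball of radius $t$ has volume growing at most like $t^k$.

**Lemma 1.1** *Let $K\subset\mathbb{R}^N$ be a symmetric convex body such that $K\cap E_0\subset B_2^N$ for some subspace $E_0$ of codimension $k\ge1$. Then for every subspace $F$ of dimension $n\ge1$ and every $t\ge1$,*

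$$\operatorname{vol}_n\big(P_FK\cap tB_F\big)\le 4^n\,t^k\operatorname{vol}_n(B_F).$$

**Proof:** Let $Q$ be the orthogonal projection onto $E_0^\perp$, and let $L=\{x\in K:\ |P_Fx|\le t\}$. Then $P_FL=P_FK\cap tB_F$. Since $L$ is a convex body, $0<\operatorname{vol}_k(QL)<\infty$. We estimate in two ways the volume of the compact set

$$M=\big\{(P_Fx+y,\ Qx):\ x\in L,\ y\in 2B_F\big\}\subset F\times E_0^\perp .$$

First fix the second coordinate $u$. The corresponding slice of $M$ is empty unless $u=Qx_0$ for some $x_0\in L$. If $x\in L$ also satisfies $Qx=u$, then $(x-x_0)/2\in K\cap E_0$, so $|x-x_0|\le2$. Hence the slice is contained in $P_Fx_0+4B_F$.

Next fix the first coordinate $z=P_Fx_0$, where $x_0\in L$. For every $w\in L$, the point $x=x_0+(w-x_0)/t$ belongs to $L$ by convexity, and $|P_Fx-z|\le 2t/t=2$. Thus $(z,Qx)\in M$. Hence this slice contains a translate of $t^{-1}QL$.

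By Fubini's theorem,

$$\operatorname{vol}_n(P_FL)\;t^{-k}\operatorname{vol}_k(QL)\ \le\ \operatorname{vol}_{n+k}(M)\ \le\ \operatorname{vol}_n(4B_F)\operatorname{vol}_k(QL).$$

Dividing by $t^{-k}\operatorname{vol}_k(QL)$ gives the result. $\square$

If $t\theta\in P_FK$ for a unit vector $\theta$, then the whole segment $[0,t\theta]$ lies in $P_FK\cap tB_F$. So, by polar coordinates, under the hypotheses of the lemma

$$\sigma_F\big\{\theta\in S_F:\ t\theta\in P_FK\big\}\le\frac{\operatorname{vol}_n(P_FK\cap tB_F)}{\operatorname{vol}_n(tB_F)}\le 4^n\,t^{k-n}. \tag{1.1}$$

## 2 Diameters via random flags

We need a standard lower bound for the measure of a spherical cap, and we include its proof.

**Lemma 2.1** *Let $1\le m<N$, let $E\subset\mathbb{R}^N$ be a subspace of codimension $m$, and let $x\in E$. Then*

$$\sigma_E\Big\{\theta\in S_E:\ |\langle x,\theta\rangle|\ge\sqrt{m/N}\,|x|\Big\}\ge e^{-m}/\sqrt2 .$$

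**Proof:** Let $d=N-m$, let $g_1,\dots,g_d$ be independent standard Gaussian variables, and put $Z=\sum_{i=2}^d g_i^2$ (so $Z=0$ if $d=1$). The measure in question is at least

$$\mathbb{P}\big\{Ng_1^2\ge m(g_1^2+Z)\big\}=\mathbb{P}\big\{g_1^2\ge mZ/d\big\}.$$

For $s\ge0$, the inequality $(s+v)^2/2\le s^2+v^2$ gives

$$\mathbb{P}\{|g_1|\ge s\}=\sqrt{2/\pi}\int_0^\infty e^{-(s+v)^2/2}\,dv\ge e^{-s^2}/\sqrt2 .$$

We apply this conditionally on $Z$. Since $\mathbb{E}Z\le d$, Jensen's inequality gives $\mathbb{E}\,e^{-mZ/d}\ge e^{-m}$, and the lemma follows. $\square$

Comparing this bound with (1.1) gives a tail estimate for the diameter.

**Proposition 2.2** *Let $1\le k\le m<N$ and $a>0$. Let $K\subset\mathbb{R}^N$ be a symmetric convex body with $\operatorname{diam}(K\cap E_0)\le2a$ for some subspace $E_0$ of codimension $k$. Then for every $t\ge1$, a random subspace $E$ of codimension $m$ satisfies*

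$$\mathbb{P}\Big\{\operatorname{diam}(K\cap E)\ge 2at\sqrt{N/m}\Big\}\le 4\sqrt2\,(4e)^m\,t^{-(m-k+1)}. \tag{2.1}$$

**Proof:** By scaling we may assume that $a=1$, so that $K\cap E_0\subset B_2^N$. Let $u_1,\dots,u_N$ be the columns of a Haar distributed orthogonal matrix, and set

$$F=\operatorname{span}\{u_1,\dots,u_{m+1}\},\qquad \theta=u_{m+1},\qquad E=\operatorname{span}\{u_{m+1},\dots,u_N\}.$$

Then $E$ is a random subspace of codimension $m$. The law of the matrix is unchanged by an orthogonal transformation of its first $m+1$ columns among themselves, or of its last $N-m$ columns among themselves. Hence $\theta$ is uniform on $S_F$ given $F$, and uniform on $S_E$ given $E$. Consider the event

$$\Omega=\{t\theta\in P_FK\}.$$

Conditioning on $F$ and using (1.1) with $n=m+1$, we get

$$\mathbb{P}(\Omega)\le4^{m+1}\,t^{-(m-k+1)}. \tag{2.2}$$

Now condition on $E$, and suppose that $\operatorname{diam}(K\cap E)\ge2t\sqrt{N/m}$. Fix $x\in K\cap E$ with $|x|\ge t\sqrt{N/m}$. As $x$ is orthogonal to $u_1,\dots,u_m$, we have

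$$\langle x,\theta\rangle\,\theta=P_Fx\in P_FK .$$

The set $P_FK$ is convex and symmetric, so $\Omega$ occurs whenever $|\langle x,\theta\rangle|\ge t$. By Lemma 2.1 this has conditional probability at least $e^{-m}/\sqrt2$. Therefore

$$\mathbb{P}(\Omega)\ge\frac{e^{-m}}{\sqrt2}\;\mathbb{P}\Big\{\operatorname{diam}(K\cap E)\ge2t\sqrt{N/m}\Big\}.$$

Together with (2.2), this gives (2.1). $\square$

It remains only to choose $t$.

**Theorem 2.3** *Let $1\le k\le m<N$ and $a>0$. Let $K\subset\mathbb{R}^N$ be a symmetric convex body with $\operatorname{diam}(K\cap E_0)\le2a$ for some subspace $E_0$ of codimension $k$. Then, with probability larger than $1-2e^{-m/2}$, a random subspace $E$ of codimension $m$ satisfies*

$$\operatorname{diam}(K\cap E)\le72^{m/(m-k+1)}\,a\,\sqrt{N/m}.$$

*In particular, if $k<m$ and $\mu=m/k$, then (0.1) holds with $C=72$ and the same probability.*

**Proof:** For $m=1$ we have $1-2e^{-m/2}<0$, so assume that $m\ge2$. Put $p=m-k+1\le m$ and $t=\frac12\,72^{m/p}\ge1$. Then $t^{-p}=2^p\,72^{-m}\le36^{-m}$. Since $e^{3/2}<9/2$, the right hand side of (2.1) is at most

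$$4\sqrt2\,(e/9)^m<4\sqrt2\;2^{-m}e^{-m/2}<2e^{-m/2}.$$

This proves the first assertion. For the second, note that if $k<m$ then

$$72^{m/p}\sqrt{N/m}\le\Big(72\sqrt{N/m}\Big)^{m/(m-k)},$$

and that $m/(m-k)=1+1/(\mu-1)$. $\square$

## 3 Sharpness of the estimates

A truncated cylinder shows that the factor $\sqrt{N/m}$ and the exponent $m-k+1$ in (2.1) are the right ones.

**Proposition 3.1** *Let $1\le k\le m\le N-2$ and $t\ge1/\sqrt2$. There are a symmetric convex body $K\subset\mathbb{R}^N$ and a subspace $E_0$ of codimension $k$ with $\operatorname{diam}(K\cap E_0)\le 2$, such that a random subspace $E$ of codimension $m$ satisfies*

$$\mathbb{P}\Big\{\operatorname{diam}(K\cap E)\ge2t\sqrt{N/m}\Big\}\ge\tfrac12\big(\sqrt2\,t\big)^{-(m-k+1)}.$$

**Proof:** Put $p=m-k+1$, $d=N-m$ and $\rho=t\sqrt{N/m}$. With $(e_i)$ the standard basis, let $E_0=\operatorname{span}\{e_{k+1},\dots,e_N\}$, $H=\operatorname{span}\{e_k,\dots,e_N\}$ and

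$$K=\big\{x\in\mathbb{R}^N:\ |x|\le\rho,\ |P_{E_0}x|\le1\big\}.$$

Clearly $\operatorname{diam}(K\cap E_0)\le2$.

Almost surely $E\cap H^\perp=\{0\}$. So, by invariance, $E'=P_HE$ is a random $d$-dimensional subspace of the $(d+p)$-dimensional space $H$. The distance $\delta$ from $e_k$ to $E'$ is therefore distributed as the length of the first $p$ coordinates of a uniform unit vector in $\mathbb{R}^{d+p}$. Thus $\mathbb{E}\delta^2=p/(d+p)\le m/N$, and $\delta$ has density proportional to $r^{p-1}(1-r^2)^{d/2-1}$ on $(0,1)$.

Since $d\ge2$, this density divided by $r^{p-1}$ is non-increasing on $(0,\infty)$. A change of variables then gives $\mathbb{P}\{\delta\le\lambda r\}\ge\lambda^p\,\mathbb{P}\{\delta\le r\}$ for $0<\lambda\le1$ and $r>0$. Taking $r=\sqrt{2m/N}$ and $\lambda=1/(\sqrt2\,t)$, and using Markov's inequality, we obtain

$$\mathbb{P}\{\delta\le1/\rho\}\ge\tfrac12\big(\sqrt2\,t\big)^{-p}.$$

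Almost surely $\delta<1$, so we may define $y=P_{E'}e_k/|P_{E'}e_k|$. This unit vector of $H$ satisfies $\langle y,e_k\rangle=\sqrt{1-\delta^2}$, and hence $|P_{E_0}y|=\delta$. Choose $x\in E$ with $P_Hx=y$. Then $|x|\ge1$ and $|P_{E_0}x|=\delta$. If $\delta\le1/\rho$, it follows that $\pm\rho x/|x|\in K\cap E$, so $\operatorname{diam}(K\cap E)\ge2\rho$. $\square$

**Remark.** Let $6\le m\le N-2$ and $1\le k\le m$, and take $t=e^{m/(4p)}/\sqrt2$, where $p=m-k+1$. For the body above, $\operatorname{diam}(K\cap E)>e^{m/(4p)}\sqrt{N/m}$ with probability at least $\frac12e^{-m/4}\ge2e^{-m/2}$. So for each such triple $(k,m,N)$, Theorem 2.3 becomes false if $72$ is replaced by $e^{1/4}$.
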